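# How Many Patients Can a Contextual Dose-Finding Trial Skip for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a contextual constrained clinical trial, $T$ patients from $S$ subgroups arrive at random, and at most $B$ can be enrolled. We ask how small $B$ can be if the dose recommendation must be as reliable, instance by instance, as with an unlimited budget. We consider instances near a decision boundary and measure reliability by the leading term of the log error. For equally likely subgroups, the answer is exactly $B=\frac{(S+1)^2}{4S^2}T$, so up to three quarters of the patients can be skipped. For arbitrary arrival probabilities $\pi_s$, the critical ratio lies between $(1+\pi_{\min})^2/4$ and $(1+\pi_{\max})^2/4$. For designs that spread the budget evenly over time, we determine the critical ratio for every $\pi$, and it always exceeds $1/2$. We also find the exact time-horizon beyond which waiting no longer improves the minimax error. One algorithm, C3T-Skip, attains all the upper bounds without knowing the effect sizes.

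## 1 INTRODUCTION

Lee et al. (2020) introduced the contextual constrained clinical trial (C3T), in which an agent either skips each arriving patient or allocates a dose, and finally recommends a dose for every subgroup. Skipping saves budget, but the skipped patient never returns and the time-horizon is finite.

It is natural to expect that skipping must cost accuracy. If a fixed fraction of one subgroup is skipped, the error exponent falls by that fraction whenever this subgroup is the hardest. Learning which subgroups are easy does not remove the difficulty, because all of them may be equally hard.

In this paper, we ask how many patients can be skipped with no loss on any instance. Our benchmark is the best design that may enroll everyone and choose doses adaptively. The main findings are as follows.

- **Budget.** A hard budget of $(1+\pi_{\max})^2T/4$ matches the benchmark. For equal arrival rates, no smaller fraction of $T$ does.
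- **Pacing.** The algorithms of Lee et al. spread the remaining budget over the remaining rounds. Such designs can match the benchmark exactly when $B/T$ reaches the root $\rho$ of $\sum_s(1-\sqrt{1-\pi_s/\rho})=1$. With many equally likely subgroups, pacing nearly doubles the required budget.
- **Time-horizon.** Lee et al. observed in simulations that the error saturates as $T/B$ grows. The minimax exponent saturates exactly at $T/B=4S/((S+1)^2\pi_{\min})$. For equal rates this is below 4, however many subgroups there are.

The results are asymptotic and concern the total recommendation error. For unequal rates without pacing, we obtain bounds rather than the exact critical ratio.

### 1.1 Related Works

The skipping rule of Lee et al. (2020) builds on the linear program of Wu et al. (2015), which was designed for cumulative reward. Neither work gives a lower bound on the recommendation error.

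The closest identification problem is the thresholding bandit (Locatelli et al., 2016), where any stream can be sampled at any time. Ouhamma et al. (2021) prove error exponents equal to one quarter of that of the best non-adaptive allocation, and a lower bound that leaves room for four times that exponent. They also observe that adaptive rules can beat this allocation. With equally hard subgroups, even the best non-adaptive allocation needs $B=T$ to match our benchmark, so these guarantees certify no saving.

For a single test with a specified alternative, sequential sampling can reduce the *expected* sample size by up to 75% (see Doerks et al., 2026). Lalitha and Javidi (2016) obtain sequential exponents with tests that rarely exceed their nominal length. In our problem, neither the budget nor the time-horizon may ever be exceeded, and the alternative is unknown.

Imbens et al. (2025) show that batched elimination dominates uniform allocation in best-arm identification. However, no design is optimal on all instances of that problem (Degenne, 2023; Goldberger, 2026). For this reason, we treat multi-way near-ties between doses separately.

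We borrow three ideas. Our smoothed minimum is the exponential-weights potential (Cesa-Bianchi and Lugosi, 2006). Proposition 1 uses the standard change of measure (Kaufmann et al., 2016). The two-phase lower bounds are in the spirit of the analysis of feedback codes by Berlekamp (1964).

## 2 CONTEXTUAL CONSTRAINED CLINICAL TRIAL (C3T) MODEL

There are $S\ge2$ subgroups and $K$ doses. In each of $T$ rounds, independently, a patient from subgroup $s$ arrives with known probability $\pi_s>0$. If dose $k$ is allocated, the agent observes independent efficacy and toxicity outcomes $X\sim\mathrm{Ber}(q_{s,k})$ and $Y\sim\mathrm{Ber}(p_{s,k})$. Let $Z_t$ indicate enrollment in round $t$. Every realization must satisfy $\sum_tZ_t\le B$.

Write $\nu_s=(q_{s,k},p_{s,k})_{k\le K}$, and fix thresholds $\theta,\zeta\in(0,1)$. The optimal dose $k^*(\nu_s)$ maximizes $q_{s,k}$ over $\{k:q_{s,k}\ge\theta,\ p_{s,k}\le\zeta\}$. Ties go to the lowest dose, and $k^*=0$ if the set is empty. The same rule defines $k^*$ on all of $\mathbb R^{2K}$. The recommendation error is
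$$D=\sum_s\mathbb P[\hat k_s\ne k^*(\nu_s)].$$
We impose no parametric dose-toxicity curve. Safety is discussed in Section 4.1.

Throughout, $S,K,\pi$ are fixed, $T\to\infty$, and $B=\lfloor\rho T\rfloor$ with $\rho\in(0,1]$. A design specifies an algorithm for each $T$.

## 3 C3T WITH LOSSLESS SKIPPING

### 3.1 Problem Formulation

The optimal dose is determined by the signs of the *comparisons* $q_k-\theta$, $\zeta-p_k$ and $q_k-q_l$ for $k<l$. An open box is *split* by a comparison $g$ if it meets both $\{g>0\}$ and $\{g<0\}$, and $k^*$ is constant on each of these two parts, with different values.

A point $\nu^\circ\in(0,1)^{2K}$ is *clear* if $k^*$ is constant near it. It is *borderline* if $g(\nu^\circ)=0$ for a comparison $g$ that splits a box around it. All remaining points lie on at least two comparison hyperplanes and are covered in Section 3.4.

Let the instance depend on $T$, with each $\nu_s$ converging to a clear or borderline point $\nu_s^\circ$. For a borderline subgroup with comparison $g_s$, define the *margin* $\Delta_s=|g_s(\nu_s)|/\sigma_s$. Here $\sigma_s^2$ equals $\theta(1-\theta)$, $\zeta(1-\zeta)$ or $4q_{s,k}^\circ(1-q_{s,k}^\circ)$ for the three types of comparison. Put
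$$\Gamma=\min_{s\text{ borderline}}\pi_s\Delta_s^2 .$$
We call the sequence of instances *hard* if some subgroup is borderline and
$$T\Gamma\to\infty,\qquad \Gamma\log T\to0. \tag{1}$$
The margins may have different orders of magnitude. The agent knows neither the limits, the comparisons nor the margins.

**Proposition 1.** *If a design, with any budget, has $D\to0$ on every hard sequence, then on each of them $-\log D\le(1+o(1))\,T\Gamma/2$.*

We call a design *lossless* if $-\log D\ge(1-o(1))T\Gamma/2$ on every hard sequence. Let $\rho^*(\pi)$ be the infimum of the ratios $\rho$ that admit a lossless design.

### 3.2 Addressing the Budget and the Time-Horizon Together

The budget favors waiting for the most uncertain subgroup, while the time-horizon favors enrolling whoever arrives. We randomize between waiting and enrolling.

Suppose that the unresolved subgroups $s\in\mathcal A$ have positive uncertainty weights $\omega_s$ summing to one. Set
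$$x=\Big(1+\sum_{s\in\mathcal A}\frac{\omega_s}{1-\omega_s}\Big)^{-1},\qquad y_s=\frac{x\,\omega_s}{1-\omega_s},\qquad \alpha_s=x+y_s. \tag{2}$$
If $|\mathcal A|=1$, set $x=0$ and $y_s=\alpha_s=1$. In either case $x+\sum_s y_s=1$. Thus $\alpha_s$ is the acceptance probability when the round is opened to all of $\mathcal A$ with probability $x$, and to subgroup $s$ alone with probability $y_s$.

**Lemma 1.** *For every $a\in[0,1]$,*
$$\sum_{s\in\mathcal A}4\alpha_s\,a\omega_s(1-a\omega_s)=4a^2x+4a(1-a)(1-x).$$

The left side will be the decay rate of a potential indexed by $a$. At $a=1/2$ it equals 1, which gives full progress in every round. At $a=1/(1+\pi_{\max})$ it is at least $4a^2$ times the enrollment probability, which gives progress for every enrolled patient. Since (2) does not depend on $a$, both statements hold for the same trial.

### 3.3 C3T-Skip

Let $w=\sqrt T$ and $\langle z\rangle=\sqrt{z^2+w^2}$. The algorithm takes working rates $0<r_s\le\pi_s$, with default $r=\pi$.

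> **Algorithm 1: C3T-Skip**
>
> 1. For $T_0=\lceil T/\sqrt{\log T}\rceil$ pilot rounds, enroll everyone at a uniformly random dose. Let $\hat\nu_s$ be the vector of empirical means.
> 2. Form the open box of half-width $(\log T)^{-1/4}$ around each $\hat\nu_s$. If a comparison $g_s$ splits it, put $s$ in $\mathcal A$ and set $W_s=0$. Otherwise, recommend $k^*(\hat\nu_s)$ and skip this subgroup from now on.
> 3. Until the time or the budget is exhausted:
>    - Compute (2) with $\omega_s\propto e^{-\langle W_s\rangle/w}$.
>    - Enroll a patient arriving from $s\in\mathcal A$ with probability $\alpha_sr_s/\pi_s$.
>    - If the patient is enrolled, obtain a score $\xi$ and add $\xi/\sqrt{r_s}$ to $W_s$.
> 4. For $s\in\mathcal A$, recommend the value of $k^*$ on the part of the box where $g_s>0$ if $W_s>0$, and on the other part otherwise.

For the comparisons $q_k-\theta$ and $\zeta-p_k$, the patient receives dose $k$. The respective scores are $(X-\theta)/\sqrt{\theta(1-\theta)}$ and $(\zeta-Y)/\sqrt{\zeta(1-\zeta)}$.

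For $q_k-q_l$, a fair coin selects dose $k$ or $l$. The score is $\pm(X-\hat q)/\sqrt{\hat q(1-\hat q)}$, with the plus sign for dose $k$, where $\hat q$ is the pilot estimate of $q_{s,k}$. If any quantity is undefined after the pilot, the trial stops with an arbitrary recommendation.

### 3.4 Extension: C3T-Skip-G

When several comparisons are close at once, we separate skipping from dosing. Fix any positive dose probabilities $d_{s,k}$, and allow arbitrary limits $\nu_s^\circ\in(0,1)^{2K}$. Writing $k(i)$ for the dose of coordinate $i$, define
$$\|v\|_s^2=\sum_{i=1}^{2K}\frac{d_{s,k(i)}\,v_i^2}{\nu^\circ_{s,i}(1-\nu^\circ_{s,i})}.$$
Let $\Delta_s^d$ be the distance from $\nu_s$ to $\{v:k^*(v)\ne k^*(\nu_s)\}$ in this norm, and let $\Gamma^d=\min_s\pi_s(\Delta_s^d)^2$. A sequence is *$d$-hard* if $\Gamma^d$ satisfies (1).

C3T-Skip-G draws all doses from $d$, including in the pilot. It then enrolls everyone for $\lceil\delta T\rceil$ further rounds, where $\delta\in(0,\rho)$ is a small constant. Each patient after the pilot, with dose $I$, gives the vector score
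$$\xi_i=\hat\nu_{s,i}+\mathbb I\{I=k(i)\}\,(O_i-\hat\nu_{s,i})/d_{s,k(i)},$$
where $O_i$ is the outcome corresponding to coordinate $i$.

Let $\bar\xi_s$ be the mean of the $n_s$ scores of subgroup $s$. Let $e_s(v)$ be the distance from $v$ to $\{v':k^*(v')\ne k^*(v)\}$, with $\hat\nu_s$ replacing $\nu_s^\circ$ in the norm. The remaining rounds use the enrollment rule of step 3, with all subgroups in $\mathcal A$, $r=\pi$, and $W_s=n_se_s(\bar\xi_s)/\sqrt{\pi_s}$. The recommendation is $k^*(\bar\xi_s)$.

### 3.5 Theoretical Analysis

The proofs are in the supplementary material. We first bound the error of C3T-Skip.

**Theorem 1.** *Let $|r|=\sum_sr_s$, $\kappa=4|r|/(|r|+r_{\max})^2$ and $\Gamma_r=\min_{s\text{ borderline}}r_s\Delta_s^2$. On every hard sequence, C3T-Skip satisfies*
$$-\log D\ge(1-o(1))\,\frac{\Gamma_r}{2}\min\{T,\kappa B\}.$$

The next theorem answers our main question.

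**Theorem 2.** *C3T-Skip with $r=\pi$ is lossless whenever $\rho\ge(1+\pi_{\max})^2/4$. Moreover,*
$$\max\Big\{\pi_{\max},\frac{(1+\pi_{\min})^2}{4}\Big\}\le\rho^*(\pi)\le\frac{(1+\pi_{\max})^2}{4}.$$
*In particular, $\rho^*=(S+1)^2/(4S^2)$ for equal arrival rates.*

We call a design *paced* if its expected enrollment in the first $t$ rounds is at most $\rho t+o(T)$, uniformly in $t$ and however the outcomes are generated. Both algorithms of Lee et al. are paced. Apart from at most $SK$ initial patients, they enroll with probability at most the remaining budget divided by the remaining time. By induction, their expected remaining budget after $t$ rounds is at least $B(T-t)/T-SK$.

**Theorem 3.** *Let $\rho_{\rm pace}\in(\pi_{\max},1)$ solve $\sum_s\big(1-\sqrt{1-\pi_s/\rho_{\rm pace}}\big)=1$. A lossless paced design exists if and only if $\rho\ge\rho_{\rm pace}$, and C3T-Skip is then such a design. We always have $\rho_{\rm pace}>1/2$, and $\rho_{\rm pace}=S/(2S-1)$ for equal rates.*

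For the worst case at a given margin, we obtain the exact exponent for all arrival rates and all ratios $T/B$.

**Theorem 4.** *Let $\Delta=\Delta_T$ satisfy $T\Delta^2\to\infty$ and $\Delta^2\log T\to0$, and put*
$$E=\frac{\Delta^2}{2}\min\Big\{\pi_{\min}T,\ \frac{4S}{(S+1)^2}B\Big\}.$$
*C3T-Skip with $r_s\equiv\pi_{\min}$ has $-\log D\ge(1-o(1))E$ on every hard sequence whose margins are all at least $\Delta$. Every design has $-\log D\le(1+o(1))E$ on some such sequence.*

Finally, skipping remains free at arbitrary limits, relative to any fixed dose allocation and up to an arbitrarily small $\delta$.

**Theorem 5.** *On every $d$-hard sequence, C3T-Skip-G satisfies*
$$-\log D\ge\frac{\Gamma^d}{2}\Big(\min\Big\{T,\frac{4B}{(1+\pi_{\max})^2}\Big\}-4\delta T-o(T)\Big).$$
*Any design that draws doses from $d$ and has $D\to0$ on all $d$-hard sequences satisfies $-\log D\le(1+o(1))T\Gamma^d/2$ on each of them, whatever its budget.*

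## 4 DISCUSSION

### 4.1 Safety

After an accurate pilot, C3T-Skip allocates only doses that occur in a borderline comparison. Each such dose has $p^\circ_{s,k}\le\zeta$. Otherwise $k^*$ would locally be independent of $(q_{s,k},p_{s,k})$, although changing one of these coordinates crosses the comparison.

Suppose that every subgroup has a dose with $p^\circ_{s,k}\le\zeta$. After the pilot, insert $\lceil\sqrt{TT_0}\rceil=o(T)$ rounds in which everyone receives the empirically least toxic dose. The pilot is then a vanishing fraction of each subgroup's enrollment. Hence each subgroup's average toxicity is at most $\zeta+o(1)$ with probability tending to one, and Theorems 1–4 are unchanged. We do not claim the safety constraint with zero slack.

### 4.2 Recruitment from a List

Lee et al. also consider recruitment from a list of candidates. Our budget lower bound, Lemma 3, does not use the arrival process. For equal rates, an agent that can summon a patient from any subgroup therefore needs the same budget to reach the exponent $T\Gamma/2$ as one that must decide on arrival.

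## 5 NUMERICAL VALUES

Table 1 evaluates the formulas of Theorems 2–4. These are asymptotic thresholds, not simulation results.

**Table 1: Critical Ratios**

| Arrival probabilities | Lossless $B/T$ | Lossless paced $B/T$ | Saturating $T/B$ |
|---|---|---|---|
| Equal, $S=2$ | 0.563 | 0.667 | 1.78 |
| Equal, $S=3$ | 0.444 | 0.600 | 2.25 |
| Equal, $S=10$ | 0.303 | 0.526 | 3.31 |
| Equal, $S\to\infty$ | 0.250 | 0.500 | 4.00 |
| $(5,4,3)/12$, as in Lee et al. | 0.416 to 0.502 | 0.608 | 3.00 |

## 6 CONCLUSION

Near a decision boundary, a contextual trial can skip up to three quarters of its patients and retain the error exponent of unlimited enrollment. Spending the budget evenly limits this saving to less than one half. The exact value of $\rho^*(\pi)$ for unequal rates, and its analogue for margins that do not shrink, remain open.

---

# Supplementary Material

## A PRELIMINARIES

### A.1 Proof of Lemma 1

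By (2), $\alpha_s(1-\omega_s)=x$. Hence $\alpha_s\omega_s=y_s$ and $\alpha_s\omega_s^2=y_s-x\omega_s$. Summing gives $\sum_s\alpha_s\omega_s=1-x$ and $\sum_s\alpha_s\omega_s^2=1-2x$. The left side of the lemma is therefore $4a(1-x)-4a^2(1-2x)$, which equals the right side. ∎

### A.2 Proof of Proposition 1

Let $s$ attain $\Gamma$, and fix $\epsilon\in(0,1)$. Move the coordinates occurring in $g_s$, by equal absolute amounts, to obtain $\nu'$ with $g_s(\nu'_s)=-\epsilon g_s(\nu_s)$. This is a hard sequence with a different optimal dose for $s$.

At any dose, a patient from $s$ contributes divergence at most $(1+o(1))(1+\epsilon)^2\Delta_s^2/2$. Thus
$$\mathrm{KL}(\mathbb P_{\nu'}\|\mathbb P_\nu)\le(1+o(1))(1+\epsilon)^2T\Gamma/2.$$
The event $G=\{\hat k_s=k^*(\nu_s')\}$ has $\mathbb P_{\nu'}[G]\to1$ and $\mathbb P_\nu[G]\le D$. By data processing, the divergence is at least $\mathbb P_{\nu'}[G]\log(1/\mathbb P_\nu[G])-\log2$. Let $T\to\infty$ and then $\epsilon\to0$. ∎

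### A.3 Steering the Outcomes

Fix positive weights $c_s$ summing to one, and let $\lambda^2$ satisfy (1) in place of $\Gamma$. For $\chi\in\{\pm1\}^S$, consider the instance with all toxicities $\zeta/2$ and all efficacies $\theta/2$, except that
$$q_{s,K}=\theta+\chi_s\lambda\sqrt{\theta(1-\theta)/c_s}.$$
Any choice of $\chi=\chi(T)$ gives a hard sequence with $\Delta_s=\lambda/\sqrt{c_s}$.

A *steering rule* defines another law $\mathbb Q$ for the trial. Whenever a patient from subgroup $s$ receives dose $K$, the rule chooses $v\in[-1,1]$ from the history and draws the efficacy with $v$ in place of $\chi_s$. Define the cost
$$C_\chi=\sum (v-\chi_s)^2/c_s,$$
where the sum runs over these patients. Write $C_+$ for the all-plus vector, and $C_j$ when only $\chi_j$ is negative.

**Lemma 2.** *Let $L=L_T$ be deterministic. Suppose that, with $\mathbb Q$-probability bounded away from zero, some subgroup $j$ has $\max\{C_+,C_j\}\le L$. Then $-\log D\le\lambda^2(L+o(T))/2$ for some $\chi$.*

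*Proof.* The log-likelihood ratio $\log(d\mathbb Q/d\mathbb P_\chi)$ has at most $T$ increments. Each is $O(\lambda)$ and has conditional mean $\lambda^2(v-\chi_s)^2/(2c_s)+O(\lambda^3)$. The martingale part has standard deviation $O(\lambda\sqrt T)=o(\lambda^2T)$. So the ratio equals $\lambda^2(C_\chi+o(T))/2$ for all $\chi$, with $\mathbb Q$-probability tending to one.

The recommendation for $j$ is wrong under at least one of the two instances in the hypothesis. Hence, for one of $S+1$ vectors $\chi$, there is an error event with $\mathbb Q$-probability bounded away from zero on which the log-likelihood ratio is at most $\lambda^2(L+o(T))/2$. Changing measure on this event proves the claim. ∎

## B PROOF OF THEOREM 1

Put $\lambda=\sqrt{\Gamma_r}$. By (1), $\lambda\to0$, $\lambda/w=o(\lambda^2)$ and $\lambda w=o(\lambda^2T)$.

**Pilot.** By Hoeffding's inequality, every box contains $\nu_s$ except with probability $e^{-\Omega(T/\log T)}$, which is negligible by (1). Condition on such a pilot. All estimates below are uniform in its outcome.

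For large $T$, each box lies in the neighborhood of $\nu_s^\circ$ that makes this point clear or borderline. Thus the subgroups outside $\mathcal A$ receive correct recommendations, and those in $\mathcal A$ use the correct comparison. We may assume that $\mathcal A$ is nonempty.

Enrollment depends only on $|W_s|$, so we orient the scores to have positive means. They are bounded and i.i.d. within each subgroup, with mean $(1+o(1))\Delta_s$ and variance $1+o(1)$. Consequently, uniformly for $0\le\beta=O(\lambda)$,
$$\mathbb E e^{-\beta\xi}\le\exp\big(-\beta\lambda/\sqrt{r_s}+\beta^2/2+o(\lambda^2)\big). \tag{3}$$
An error requires $W_j\le0$ for some $j\in\mathcal A$ at the end.

**Potential.** For $a\in[0,1]$, define
$$M=-w\log\Big(\frac1{|\mathcal A|}\sum_{s\in\mathcal A}e^{-\langle W_s\rangle/w}\Big),\qquad F_a=\sum_{s\in\mathcal A}(\langle W_s\rangle-W_s)-2aM.$$
For every $j$, we have $0\le M\le|W_j|+w+w\log S$. Initially $F_a\le Sw$. If $W_j\le0$, then $\langle W_j\rangle-W_j\ge2|W_j|$, and the other summands are nonnegative. Therefore
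$$F_a\ge-2w(1+\log S)\quad\text{on the error event}. \tag{4}$$

Differentiating gives
$$\partial_sF_a=-(1-u_s),\qquad u_s=(1-2a\omega_s)\frac{W_s}{\langle W_s\rangle},\qquad |\partial_s^2F_a|\le\frac2w.$$
Here $|u_s|\le1$ and $1-u_s^2\ge4a\omega_s(1-a\omega_s)$.

Let a prime denote the value after the current round, and condition on the past. Taylor's theorem and (3), with $\beta=\lambda(1-u_s)/\sqrt{r_s}$, give
$$\mathbb E\big[e^{\lambda(F_a'-F_a)}\mid\text{enroll from }s\big]\le1-\frac{\lambda^2}{2r_s}\,4a\omega_s(1-a\omega_s)+o(\lambda^2).$$
This enrollment has probability $r_s\alpha_s$. For any fixed $\ell\ge0$, Lemma 1 now yields
$$\mathbb E\,e^{\lambda(F_a'-F_a)+\ell\lambda^2Z_t/2}\le1-\frac{\lambda^2}{2}\Big[4a^2x+4a(1-a)(1-x)-\ell\sum_sr_s\alpha_s\Big]+o(\lambda^2). \tag{5}$$

**Case 1: The time is exhausted.** Take $a=1/2$ and $\ell=0$, so that the bracket in (5) equals 1. For a suitable deterministic $o(1)$, the process
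$$\exp\big(\lambda F_{1/2}+(1-o(1))\lambda^2(t-T_0)/2\big),$$
stopped at the end of the trial, is a supermartingale. By (4) and Markov's inequality, the probability of reaching round $T$ and erring is at most $e^{-(1-o(1))\lambda^2T/2}$.

**Case 2: The budget is exhausted.** Take $a=|r|/(|r|+r_{\max})$ and $\ell=\kappa$. Then $4a^2=\kappa|r|$ and $4a(1-a)=\kappa r_{\max}$. Since
$$\sum_sr_s\alpha_s\le x|r|+(1-x)r_{\max},$$
the bracket is nonnegative. Let $N$ count the enrollments after the pilot. At the end of the trial, $\exp(\lambda F_a+\kappa\lambda^2N/2)$ has expectation at most $e^{o(\lambda^2T)}$. By (4), the probability of reaching $N=B-T_0$ and erring is at most $e^{-(1-o(1))\lambda^2\kappa B/2}$.

Adding the two cases and multiplying by $S$ proves the theorem. ∎

## C PROOF OF THEOREM 2

The upper bound is Theorem 1 with $r=\pi$. The lower bound follows from the next lemma with $c=\pi$, for which $\Gamma=\lambda^2$.

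**Lemma 3.** *In the setting of Section A.3, every design has, for some $\chi$,*
$$-\log D\le(1+o(1))\frac{\lambda^2B}{2}\min\Big\{\frac1{c_{\max}},\frac4{(1+c_{\min})^2}\Big\}.$$

*Proof.* Steer with $v=0$ in a subgroup $j$ of largest weight and $v=1$ elsewhere. Then $C_+=C_j\le B/c_{\max}$, and Lemma 2 gives the first bound.

For the second, put $a=1/(1+c_{\min})$ and $u=2a-1\in(0,1)$. Note that $1-a=ac_{\min}$. We may assume $4a^2c_{\max}<1$, so that $v_s=1-2ac_s$ is positive for every $s$.

Let $N_s$ count the patients from $s$ given dose $K$, and put
$$h_s=v_sN_s/c_s,\qquad R=B-\sum_sN_s.$$
Steer with $v_s$ until $\min_sh_s\ge uR/c_{\min}$ or the trial ends. Freeze $N_s$, $h_s$ and $R$ at this moment, and let $j$ minimize $h_s$. One patient changes these quantities by $O(1)$, so
$$h_j\le uR/c_{\min}+O(1). \tag{6}$$
The contribution of this phase to $C_+$ is
$$\sum_s4a^2c_sN_s=\sum_s\big[4a(1-ac_s)N_s-4ac_sh_s\big]\le4a^2(B-R)-4ah_j.$$

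Afterwards, steer with $-u$ in subgroup $j$ and with 1 elsewhere. Let $c_jn$ be the number of further dose-$K$ patients from $j$. Either $n=0$, or the switching condition held and $n\le R/c_{\min}$. In both cases $un\le h_j$.

This phase adds $n(1+u)^2$ to $C_+$, and $C_j-C_+=4(h_j-un)\ge0$. Therefore
$$\begin{aligned}C_+\le C_j&\le4a^2(B-R)+4(1-a)h_j+n(1-u)^2\\&\le4a^2(B-R)+4a(1-a)h_j/u\\&\le4a^2B+O(1).\end{aligned}$$
The second line uses $n\le h_j/u$ and $1-u=2(1-a)$, and the third uses (6). Lemma 2 completes the proof. ∎

## D PROOF OF THEOREM 3

The sum defining $\rho_{\rm pace}$ is strictly decreasing in $\rho$. It exceeds 1 at $\pi_{\max}$ and is below 1 at 1, so the root is unique. Put $b_s=1-\sqrt{1-\pi_s/\rho_{\rm pace}}$ and $f(b)=b(2-b)$. Then
$$\sum_sb_s=1,\qquad f(b_s)=\pi_s/\rho_{\rm pace},\qquad 1/\rho_{\rm pace}=2-\sum_sb_s^2.$$
This proves the last sentence of the theorem.

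### D.1 Sufficiency

By concavity, $f(b_s)\le f(\omega_s)+2(1-\omega_s)(b_s-\omega_s)$. Multiply by $\alpha_s$ and sum over $\mathcal A$. Lemma 1 at $a=1/2$ gives
$$\frac1{\rho_{\rm pace}}\sum_{s\in\mathcal A}\pi_s\alpha_s\le1+2x\Big(\sum_{s\in\mathcal A}b_s-1\Big)\le1.$$
The pilot has length $o(T)$, so C3T-Skip is paced for $\rho\ge\rho_{\rm pace}$.

To see that it is lossless, put $b=\max_sb_s$. The concave function $z\mapsto4z-(1+f(b)z)^2$ is nonnegative at $z=1$. It is also nonnegative at $z=1/(2-b^2)$, because
$$2-b^2-(1+b-b^2)^2=(1-b)^3(1+b)\ge0.$$
Since $\rho_{\rm pace}$ lies between these points and $f(b)\rho_{\rm pace}=\pi_{\max}$, we get $4\rho_{\rm pace}\ge(1+\pi_{\max})^2$. Theorem 2 applies.

### D.2 Necessity

Let $\rho<\rho'<\rho_{\rm pace}$, and use Section A.3 with $c=\pi$. Steer with $v_s=1-b_s$ for the first $t_0=\lfloor\epsilon T\rfloor$ rounds, where $0<\epsilon<1/2$.

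At that time, let $N_s$ be the dose-$K$ counts, $N=\sum_sN_s$ and $h_s=v_sN_s/\pi_s$. Let $j$ minimize $h_s$, so that $h_j\le\sum_s\pi_sh_s\le t_0$. The contribution to $C_+$ is
$$\sum_s b_s^2N_s/\pi_s=N/\rho_{\rm pace}-2\sum_sb_sh_s\le N/\rho_{\rm pace}-2h_j.$$

Put $\tau=T-t_0$ and $u=h_j/\tau\le1$. From now on, steer with $-u$ in subgroup $j$ and with 1 elsewhere. Let $\pi_jn$ be the number of further dose-$K$ patients from $j$. The law of large numbers for arrivals gives $n\le\tau+o(T)$ with probability tending to one.

The costs $C_+$ and $C_j$ exceed the first-phase contribution by $n(1+u)^2$ and $4h_j+n(1-u)^2$, respectively. Both amounts are at most $\tau+2h_j+h_j^2/\tau+o(T)$.

By pacing and Markov's inequality, $N\le\rho't_0$ with $\mathbb Q$-probability at least $1-\rho/\rho'-o(1)$. Hence, with probability bounded away from zero,
$$\max\{C_+,C_j\}\le T\Big[1-\epsilon\Big(1-\frac{\rho'}{\rho_{\rm pace}}\Big)+\frac{\epsilon^2}{1-\epsilon}+o(1)\Big].$$
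For small $\epsilon$, the limit of the bracket is below 1. By Lemma 2, the design is not lossless. ∎

## E PROOF OF THEOREM 4

For $r_s\equiv\pi_{\min}$, we have $\Gamma_r\ge\pi_{\min}\Delta^2$ and $\kappa=4S/((S+1)^2\pi_{\min})$. Theorem 1 gives the first claim.

For the converse, use Section A.3 with $c_s=1/S$ and $\lambda=\Delta/\sqrt S$. Lemma 3 gives the budget term of $E$. Next, steer with $v=0$ in a rarest subgroup $j$ and $v=1$ elsewhere. With probability tending to one, $C_+=C_j\le S\pi_{\min}T+o(T)$. Lemma 2 gives the time-horizon term. ∎

## F PROOF OF THEOREM 5

### F.1 Error Bound

Put $\lambda=\sqrt{\Gamma^d}$ and condition on an accurate pilot as in Section B. For each subgroup, use coordinates in which its estimated norm is Euclidean. We omit the index $s$ where possible. The scores are bounded and i.i.d., their mean $\mu$ represents $\nu_s$, and their covariance tends to the identity. Write $z=\bar\xi-\mu$.

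**Localization.** After the $\lceil\delta T\rceil$ initial rounds, every subgroup has $n\ge\pi_s\delta T/2$, except with probability $e^{-\Omega(T)}$. For a large constant $C$, the maximal Hoeffding inequality shows that $|z|\le C\lambda$ for all such $n$, except with probability $O(e^{-\lambda^2T})$. We discard these events and stop the processes below if this bound fails.

**Smoothing.** Let $\varphi(v)=e(v)$ if $k^*(v)=k^*(\mu)$, and $\varphi(v)=-e(v)$ otherwise. This function is 1-Lipschitz. Indeed, points with the same value of $k^*$ measure distance to the same set, and points with different values satisfy $e(v)+e(v')\le|v-v'|$.

Convolve $\varphi$ with a smooth probability kernel of radius $\gamma=\lambda^{-1/2}T^{-3/4}$. The result $\phi$ is 1-Lipschitz, lies within $\gamma$ of $\varphi$, and has Hessian $O(1/\gamma)$. We have
$$\gamma=o(\lambda),\qquad T\gamma=o(w),\qquad 1/(T\gamma)=o(\lambda).$$
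In particular, $\phi(\mu)\ge(1-o(1))\lambda/\sqrt{\pi_s}$. Define
$$V=n\phi(\bar\xi),\qquad y=\phi(\bar\xi)-\phi(\mu),\qquad J=n(|z|^2-y^2)/2\ge0.$$

**One enrollment.** Let $u=\nabla\phi(\bar\xi)$, and let $\eta=\xi-\mu$ be the new centered score. Taylor's theorem gives
$$\begin{aligned}V'-V&=\phi(\mu)+y+u\cdot(\eta-z)+o(\lambda),\\J'-J&=(|z|^2-y^2)/2+(z-yu)\cdot(\eta-z)+o(\lambda^2).\end{aligned}$$
For $0\le\beta=O(\lambda)$, the coefficient of $\eta$ in $J'-J-\beta(V'-V)$ is $z-(y+\beta)u=O(\lambda)$. Since $|u|\le1$, this term contributes at most
$$|z|^2/2-(y+\beta)u\cdot z+(y+\beta)^2/2+o(\lambda^2)$$
to the log moment generating function. After adding the deterministic terms, everything involving $y$ or $z$ cancels:
$$\mathbb E\,e^{J'-J-\beta(V'-V)}\le\exp\big(-\beta\phi(\mu)+\beta^2/2+o(\lambda^2)\big). \tag{7}$$

**Potential.** Evaluate $F_a$ at $\tilde W_s=V_s/\sqrt{\pi_s}$, and repeat Section B with $\lambda F_a+\sum_sJ_s$ in place of $\lambda F_a$. Inequality (7) replaces (3).

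The algorithm's $W_s$ differs from $|\tilde W_s|$ by $o(w)$. The two sets of weights therefore differ by $o(1)$, so (5) is preserved. An error implies $\tilde W_j\le o(w)$ for some $j$. Since $F_a$ is Lipschitz and $J_s\ge0$, the new potential is then at least $-O(\lambda w)$.

**Initial value.** If $\phi(\bar\xi)<0$, then $y^2\ge4\phi(\mu)|\phi(\bar\xi)|$ and $|\phi(\bar\xi)|\le C\lambda$. Also $F_a\le Sw+2\sum_s\max\{-\tilde W_s,0\}$. At the end of the initial rounds, the potential is thus at most
$$\sum_sn_s|z_s|^2/2+o(\lambda^2T).$$

Condition on the counts $n_s$, and take a finite $\epsilon\lambda$-net of the ball of radius $C\lambda$, whose size does not depend on $T$. On $\{|z|\le C\lambda\}$,
$$e^{n|z|^2/2}\le e^{n\epsilon^2\lambda^2/2}\sum_{v\in\text{net}}e^{nv\cdot z-n|v|^2/2}.$$
Each summand has expectation $e^{o(\lambda^2T)}$, and the subgroups are conditionally independent. As $\epsilon$ is arbitrary, the exponential of the initial potential has expectation at most $e^{o(\lambda^2T)}$ on the retained event.

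The two cases of Section B now apply with time $T-\delta T-o(T)$ and budget $B-\delta T-o(T)$. Since $\kappa\le4$, the first claim follows.

### F.2 Benchmark

Let $s$ attain $\Gamma^d$. Choose a point $v$ within $(1+\epsilon)\Delta_s^d$ of $\nu_s$ such that $k^*(v)\ne k^*(\nu_s)$. Starting from $v$, raise the efficacy and lower the toxicity of dose $k^*(v)$ by $\epsilon\Delta_s^d$. Make the opposite changes for all other doses, or for every dose if $k^*(v)=0$.

The resulting point $\nu_s'$ has optimal dose $k^*(v)$ and margin of order $\Delta_s^d$. It therefore defines a $d$-hard sequence. Under dose probabilities $d$,
$$\mathrm{KL}(\mathbb P_{\nu'}\|\mathbb P_\nu)\le(1+o(1))\,T\pi_s\|\nu_s'-\nu_s\|_s^2/2\le(1+O(\epsilon)+o(1))\,T\Gamma^d/2.$$
The data-processing argument of Section A.2 completes the proof. ∎
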